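# Superfans and the price of item fairness in random recommendation markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwood, Chiniah and Garg showed that, with two opposed user types, diversity makes item fairness cheaper for the worst-off user. We ask: *what remains of this price when preferences are completely independent?* We study their model with i.i.d. utilities, $n$ items and $m\sim cn$ users. For Weibull-type tails, we determine the limiting user-item tradeoff exactly. Any fixed fraction $\gamma<1$ of optimal item fairness is asymptotically free, but maximal item fairness is not. For exponential utilities and integer $c$, the price at $\gamma=1-n^{-\theta}$, $0<\theta\le1$, tends to $\theta/(c+1+\theta)$, and the price at $\gamma=1$ tends to $1/(c+2)$. It is paid by a vanishing fraction of users who like one item unusually well. Among finite-variance distributions, we also characterize those for which maximal item fairness is asymptotically free. Finally, for Weibull-type tails, the limiting price of maximal item fairness is strictly lower when items value exposure than when they share their users' utilities.

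## 1 Introduction

A platform that guarantees each item some utility must sometimes withhold a user's favorite item. Greenwood, Chiniah and Garg [1] measure the resulting cost by the *price of fairness*, the fraction of her best attainable utility that the worst-off user loses. For two user types with opposite preferences, they prove that the price falls as the population becomes more balanced. On arXiv data, they observe that it stays small until the item guarantee is nearly maximal, and then rises steeply.

These findings raise several questions. *If there is no correlation in preferences at all, is item fairness free? If not, who pays, and how much? Can a steep tradeoff near maximal item fairness arise even in such a market?*

The difficulty is that the price is a maximum over all users. Laws of large numbers for random allocation describe the optimal value, but one user who contributes almost nothing to that value can determine the price. We make the following contributions, all for i.i.d. utilities and $m/n\to c\in(0,\infty)$.

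**A framework that controls every user.** For Weibull-type and lighter tails, we prove one-sided bounds that hold simultaneously for all dual variables of the item fairness problem. They reduce the problem to a competition among the few *superfans* of a single item.

**The exact tradeoff.** For Weibull-type tails, which include exponential and half-normal utilities, we compute the limiting price at every polynomial scale of $1-\gamma$ (Theorem 1). With exponential utilities and $m=n$, guaranteeing items 99% of optimal fairness asymptotically costs users nothing. Guaranteeing 100% costs some user a third of her utility.

**When fairness is free.** Among finite-variance distributions, maximal item fairness is asymptotically free exactly when utilities are bounded or their log-tail is rapidly varying (Theorem 2). Gaussian tails are already too heavy.

**The cost of shared utility.** For Weibull-type tails, we also compute the tradeoff when items value only exposure (Theorem 3). In the example above, the price falls from $1/3$ to $1/6$.

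Together, these results show that independent preferences need not protect the worst-off user. Her outcome also depends on how intense the strongest preferences are.

## 2 Formal Model

**Users, items, and utilities.** We use the model of [1]. There are $m$ users and $n$ items, and recommending item $j$ to user $i$ gives both of them utility $w_{ij}>0$. A policy $\rho$ assigns each user a probability vector $\rho_i$ over items. The normalized utilities are
$$U_i(\rho)=\frac{\sum_j\rho_{ij}w_{ij}}{\max_j w_{ij}},\qquad I_j(\rho)=\frac{\sum_i\rho_{ij}w_{ij}}{\sum_i w_{ij}}.$$
We call $1-U_i(\rho)$ the *loss* of user $i$. Her *favorite* is the first item maximizing $w_{ij}$.

**Fairness desiderata.** Let $I^*=\max_\rho\min_j I_j(\rho)$. A policy is *$\gamma$-fair* if $I_j(\rho)\ge\gamma I^*$ for all $j$. For $\gamma\in[0,1]$, define
$$\pi(\gamma,w)=\min_{\rho\ \gamma\text{-fair}}\ \max_i\,(1-U_i(\rho)).$$
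The price of fairness of [1] is $\pi(1,w)$.

**Random markets.** The $w_{ij}$ are independent copies of a fixed positive random variable $W$. We let $n\to\infty$ with $m/n\to c\in(0,\infty)$. Write $H(t)=-\log\Pr(W>t)$.

- $W$ has *index $\beta\in(0,\infty)$*, or a Weibull-type tail, if it is unbounded and $H(st)/H(t)\to s^\beta$ as $t\to\infty$, for every $s>0$. Exponential and gamma variables have index 1, and half-normal variables have index 2.
- $W$ has *index $\infty$* if it is bounded, or if $H(st)/H(t)\to\infty$ for every $s>1$.

"With high probability" (w.h.p.) means with probability tending to one. Our $o(1)$ terms are uniform over users, items and policies.

**Discussion.** Independence removes the source of tension studied in [1], since no item is more popular in expectation and users' tastes are unrelated. The platform knows $w$, so misestimation plays no role either.

## 3 Theoretical framework

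Suppose $W$ has index $\beta\in(0,\infty]$. We first choose units in which a typical favorite is worth 1. Let $b_n=\inf\{t:H(t)\ge\log n\}$ if $W$ is unbounded, and let $b_n$ be its essential supremum otherwise. Put $C=3^{1/\beta}$, or $C=2$ if $\beta=\infty$, and define
$$x_{ij}=\min\{w_{ij}/b_n,\,C\},\qquad G(t)=\Pr(x_{ij}>t),\qquad \mu=\mathbb E x_{ij}.$$

For unbounded $W$ and $t<1$, we have $H(tb_n)<\log n\le H(b_n)$. If $\beta<\infty$, this gives $H(b_n)\sim\log n$, and hence
$$G(t)=n^{-t^\beta+o(1)}\qquad(0<t<C).\tag{1}$$
By monotonicity, (1) is uniform for $t$ bounded away from zero. If $\beta=\infty$, we instead have $G(t)=n^{-o(1)}$ for $t<1$ and $\Pr(W>tb_n)=o(n^{-2})$ for $t>1$.

In both cases $x=w/b_n$ w.h.p., so we may replace $w$ by $x$. Since $\mu\ge tG(t)$ for every $t>0$, we also have $\mu=n^{-o(1)}$. Hoeffding's inequality then shows that w.h.p.
$$a_j:=\frac1{m\mu}\sum_i x_{ij}\quad\text{satisfies}\quad |a_j-1|\le n^{-1/3}\quad\text{for all }j.\tag{2}$$

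Let $V_j(\rho)=\sum_i\rho_{ij}x_{ij}$ and $\lambda=m\mu I^*$. Then $\lambda$ is the largest number for which some policy has $V_j\ge\lambda a_j$ for all $j$. Linear programming duality provides an *optimal pair* $(p,u)$, meaning one with
$$p\ge0,\qquad u_i\ge p_jx_{ij},\qquad \sum_j a_jp_j=n,\qquad\sum_i u_i=n\lambda.$$
Every policy satisfies the identity
$$\sum_{i,j}\rho_{ij}(u_i-p_jx_{ij})+\sum_jp_j\big(V_j(\rho)-\gamma\lambda a_j\big)=(1-\gamma)\lambda n.\tag{3}$$
If the policy is $\gamma$-fair, all terms on the left are nonnegative. If it is 1-fair, they all vanish. Since all $u_i$ are positive and every item is recommended to someone, all $p_j$ are positive. Thus every 1-fair policy satisfies
$$V_j(\rho)=\lambda a_j,\qquad\text{and}\qquad u_i=p_jx_{ij}\ \text{ whenever }\rho_{ij}>0.\tag{4}$$
The first equation recovers [1, Lemma 2]: for any positive matrix, a 1-fair policy gives every item normalized utility *exactly* $I^*$.

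**Proposition 1.** *Suppose $W$ has index $\beta\in(0,\infty]$. Then w.h.p. $\lambda=c+o(1)$, and every optimal pair satisfies*
$$\max_jp_j\le1+o(1),\qquad\min_iu_i\ge1-o(1).$$

In particular, a 1-fair policy only uses entries $x_{ij}\ge1-o(1)$. A user can lose a constant fraction of her utility only if her favorite is worth substantially more than 1.

The next proposition shows that a small set of such users can be protected cheaply.

**Proposition 2.** *Let $\rho$ be 1-fair and let $Z$ be a set of users. Let $\delta_j$ be the contribution of $Z$ to $I_j(\rho)$, and suppose $\Delta=\sum_j\delta_j\le1$. Then some $(1-\Delta)$-fair policy has $U_i\ge1-\Delta$ for $i\in Z$ and $U_i\ge(1-\Delta)U_i(\rho)$ for $i\notin Z$.*

Both propositions are proved in Appendix A.

## 4 Superfans and fairness tradeoffs

**Example 1.** For intuition, take exponential utilities and $m=n$. Each item must receive total utility about 1, and no more. The expected number of items with two entries above $y>1$ is of order $n^{3-2y}$, so some item has two superfans who value it at almost $3/2$.

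Recommending this item to the keener superfan with probability $2/3$ already fills its quota. Giving part of the quota to the other superfan would use more user attention, which the remaining items need. She therefore receives ordinary items worth 1 and loses a third of her utility. □

To generalize the example, call a list $y_1\ge\dots\ge y_k\ge1$ a *club*. Its *rarity* and *loss* are
$$r(y)=\sum_{l=1}^k(y_l^\beta-1),\qquad L(y)=\Big(1-\frac1{y_k}\Big)\min\Big\{1,\ \frac{(\sum_l y_l-c)_+}{y_k}\Big\}.$$
Roughly $n^{1-r(y)}$ items have superfans with values near $y$. The quantity $L(y)$ is the loss of the last member when a quota $c$ is filled in order and everyone has a fallback worth 1. Define
$$\Pi(\theta)=\sup\{L(y):r(y)\le\theta\}.$$
We say that $\gamma_n$ has *exponent* $\theta\in[0,1]$ if $\min\{1,-\log_n(1-\gamma_n)\}\to\theta$. A fixed $\gamma<1$ has exponent 0, and $\gamma=1$ has exponent 1.

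**Theorem 1.** *Suppose $W$ has index $\beta\in(0,\infty)$.*

1. *If $\gamma_n$ has exponent $\theta$, then $\pi(\gamma_n,w)\to\Pi(\theta)$ in probability.*
2. *Fix $s\in(0,1)$ and $t>0$. W.h.p., under every 1-fair policy, the number of users with loss above $t$ is at least $n^{1-s}$ if $t<\Pi(s)$, and at most $n^{1-s}$ if $t>\Pi(s)$.*
3. *Let $\beta\ge1$, $\theta\in[0,1]$ and $z_k=(1+\theta/k)^{1/\beta}$. Then*
$$\Pi(\theta)=\max_{k\ge1}\Big(1-\frac1{z_k}\Big)\min\Big\{1,\Big(k-\frac c{z_k}\Big)_+\Big\}.$$
*If also $c$ is an integer, then*
$$\Pi(\theta)=1-\Big(\frac{c+1}{c+1+\theta}\Big)^{1/\beta}.$$

We have $\Pi(0)=0$, while a large club of equal values shows that $\Pi(\theta)>0$ for every $\theta>0$. In the limit, the whole tradeoff therefore takes place polynomially close to $\gamma=1$.

*Proof sketch.* Proposition 1 bounds each user's loss by the loss of a club in her favorite's column. Few users belong to clubs of rarity above $\theta$, and Proposition 2 protects them. Conversely, a club of rarity below $\theta$ occurs so often that, by (3), one of its copies must be treated almost as it would be under maximal fairness. Appendix B gives the details. □

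## 5 Utility tails and fairness tradeoffs

Theorem 1 assumes a regular tail. Without that assumption, we can still decide whether the price vanishes.

**Theorem 2.** *Suppose $\mathbb EW^2<\infty$. Then $\pi(1,w)\to0$ in probability if and only if $W$ has index $\infty$.*

The criterion does not depend on $c$. If it fails, no fixed number of users per item makes maximal fairness free.

*Proof sketch.* With index $\infty$ there are no superfans, and Proposition 1 applies. Otherwise, along a subsequence of market sizes, with probability bounded away from zero some item has many more superfans than its quota accommodates. Appendix C gives the details. □

## 6 Exposure and fairness tradeoffs

The authors of [1] anticipate a higher price when item and user utilities are misaligned. One alternative that they test empirically is *exposure*, where $I_j(\rho)=\frac1m\sum_i\rho_{ij}$ and $I^*=1/n$. Let $\pi^E(\gamma,w)$ be the price with this definition of $I_j$. In our markets, this particular misalignment helps the worst-off user.

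**Theorem 3.** *Suppose $W$ has index $\beta\in(0,\infty)$ and $\gamma_n$ has exponent $\theta$. Then, in probability,*
$$\pi^E(\gamma_n,w)\to\Pi^E(\theta):=\max_{k\ge1}\Big(1-\frac ck\Big)_+\Big(1-\Big(1+\frac\theta k\Big)^{-1/\beta}\Big).$$
*If $\theta>0$, then $0<\Pi^E(\theta)<\Pi(\theta)$, and $\Pi(\theta)/\Pi^E(\theta)\to4$ as $c\to\infty$.*

For exponential utilities, integer $c$ and $\gamma=1$, the maximum is attained at $k=2c$. The price is then $1/(4c+2)$ under exposure, compared with $1/(c+2)$ under shared utility.

*Proof sketch.* Under exposure, an item is indifferent among its superfans, so the platform can spread the shortage among them. A flow argument assigns the remaining probability to entries worth almost 1 or more. Appendix D gives the details. □

## 7 Related work

The model is due to Greenwood, Chiniah and Garg [1], who build on the price of fairness of Bertsimas, Farias and Trichakis [2]. Wang and Joachims [3] and Chen et al. [4] study other formulations of two-sided fairness. Section 7 of [1] describes concurrent work on how many users bear a given cost in the worst case, and Theorem 1(2) answers a similar question for random markets. Seputis, Timans and Verma [5] find empirically that exposure fairness costs the *mean* user almost nothing when one item is recommended. They attribute this to preference diversity and leave a formal characterization open. Our results are consistent with their finding, but show that the worst-off user can fare differently.

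The closest probabilistic work is by Glazner and Leshem [6]. For i.i.d. bounded or Weibull-type utilities and a fixed integer number of indivisible goods per agent, they determine the max-min value and show that its cost in total welfare vanishes. With items as agents, our estimate $\lambda\to c$ is a fractional counterpart of their result. Our theorems concern the individual losses on the other side of the market, which that value does not determine. Related work studies the optimal value of random assignments [7, 8] and the existence of fair allocations under random utilities [9].

Finally, Frieze and Sorkin [10] use expansion to bound the edges and dual variables of optimal assignments with uniform costs. Our proof of Proposition 1 instead deletes and reinserts rows or columns. This general idea is familiar from the cavity method [11] and from stability arguments in learning theory [12].

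## 8 Discussion

In the markets of Theorem 1, the cost of item fairness falls on the users with the strongest preferences. The reason is that a maximal floor on item utility also acts as a cap. This suggests two lessons for design. First, any fixed amount of slack in the item guarantee removes the limiting cost. Second, imposing maximal fairness separately on user segments can hurt even when the segments are statistically identical, because it lowers $c$.

**Limitations.** We assume independent utilities, one recommendation per user, and proportional growth of users and items. We prove no convergence rates, and we expect convergence to be slow. We report no experiments, and we do not claim that superfans explain the empirical curves of [1], whose utilities are bounded and correlated. Extending Proposition 1 to utilities generated by embeddings is an open problem.

## A Proof of Section 3 results

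### A.1 Main proofs

A *submarket* consists of a set $A$ of users, a set $B$ of items, and positive weights $(a'_j)_{j\in B}$. Its value $\lambda'$ and optimal pairs $(p',u')$ are defined as in Section 3, still with the normalization $\sum_Ba'_jp'_j=n$. Weak duality says that any $\tilde p\ge0$ and $\tilde u$ with $\tilde u_i\ge\tilde p_jx_{ij}$ on $A\times B$ satisfy
$$\lambda'\sum_{j\in B}a'_j\tilde p_j\le\sum_{i\in A}\tilde u_i.\tag{5}$$
Call the submarket *large* if $|A|\ge m-\sqrt n$, $|B|\ge n-\sqrt n$ and $|a'_j-1|\le n^{-1/4}$ for all $j\in B$. By (2), the full market is large w.h.p.

**Lemma 1.** *Fix $g>1$. There is a constant $D$ such that w.h.p., simultaneously for all large submarkets and all their optimal pairs:*

(a) $\lambda'=c+o(1)$ *and* $\max_jp'_j\le3/\mu$;

(b) $\sum_{j\in B}G(g/p'_j)\le D$ *and* $\sum_{i\in A}G(gu'_i)\le D/\mu$.

**Proof of Proposition 1.** Lemma 1 gives the claim about $\lambda$. Fix $g\in(1,2)$. It suffices to show that w.h.p. all $p_j\le g^4+o(1)$ and all $u_i\ge g^{-4}-o(1)$.

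First let $\beta<\infty$. Fix $0<\delta<\min\{1/2,\,1-g^{-\beta}\}$ and put $k=\lfloor n^\delta\rfloor$. By (1) and a Chernoff bound, w.h.p. every row and column has at least $k$ entries above $1/g$. Choose $M>2$ with $(2/M)^\beta<\delta/2$. By (1), there is $\kappa>0$ such that for large $n$,
$$G(gt)\le n^{-\kappa}G(t)\qquad\text{for all }t\ge1/M.\tag{6}$$
(When $gt\ge C$, the left side is zero.)

**Part 1: items.** Fix $j$, and let $K$ consist of the first $k$ users with $x_{ij}>1/g$. Delete these users and use the weights
$$a'_l=\frac{k\mu+\sum_{i\notin K}x_{il}}{m\mu}.$$
Let $(p',u')$ be the lexicographically first optimal pair of this submarket. Condition on column $j$ and on the rows outside $K$. This determines $(p',u')$, while the entries $x_{il}$ with $i\in K$ and $l\ne j$ remain i.i.d. with their original law.

Suppose $(p',u')$ satisfies Lemma 1(b). Then the set $R=\{j\}\cup\{l:p'_l>M\}$ has
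$$|R|\le1+D/G(2/M)\le n^{\delta/2}.$$
Let $\tilde p$ equal $p'$ off $R$ and zero on $R$. For $i\in K$, put $\tilde u_i=\max_l\tilde p_lx_{il}$. These variables are conditionally independent and at most $MC$. By (6),
$$\Pr(\tilde u_i>g^2)\le\sum_{l\notin R}G(g^2/p'_l)\le Dn^{-\kappa}.$$
Hoeffding's inequality now shows that, except with conditional probability $\exp(-n^{\Omega(1)})$,
$$\sum_{i\in K}\tilde u_i\le g^3k,\qquad\Big|\sum_{i\in K}(x_{il}-\mu)\Big|\le k^{2/3}\quad\text{for all }l\ne j.\tag{7}$$
Take a union bound over $j$, and intersect with the events of (2) and Lemma 1. On this intersection all $n$ submarkets are large, so their pairs satisfy Lemma 1(b), and (7) holds for each of them.

By (7), $\|a-a'\|_1\le(nk^{2/3}+Ck)/(m\mu)=k^{2/3}n^{o(1)}$. All coordinates of $p$ and $p'$ are at most $3/\mu=n^{o(1)}$, and $|R|\le n^{\delta/2}$. Therefore
$$\sum_la'_lp_l\ge n-o(k),\qquad\sum_la_l\tilde p_l\ge n-o(k).$$
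Apply (5) to $(p,u)$ in the submarket. Apply it also in the full market, to $\tilde p$ and to $u'$ extended by $\tilde u$. This gives
$$\lambda'(n-o(k))\le n\lambda-\sum_{i\in K}u_i,\qquad\lambda(n-o(k))\le n\lambda'+\sum_{i\in K}\tilde u_i.$$
Adding these inequalities cancels the terms of order $n$ and leaves $\sum_Ku_i\le g^3k+o(k)$. Since $u_i\ge p_j/g$ on $K$, we obtain $p_j\le g^4+o(1)$.

**Part 2: users.** Fix $i$, and let $K$ consist of the first $k$ items with $x_{ij}>1/g$. Delete these items, keep the other weights $a_j$, and choose $(p',u')$ as before. Condition on row $i$ and on the columns outside $K$, and suppose $(p',u')$ satisfies Lemma 1(b). Then $R=\{i\}\cup\{h:u'_h<1/M\}$ has
$$|R|\le1+D/(\mu G(2/M))\le n^{\delta/2}.$$

For $j\in K$, let $\tilde p_j=g^{-2}$ if $x_{hj}\le g^2u'_h$ for all $h\notin R$, and let $\tilde p_j=0$ otherwise. These variables are conditionally independent. By (6), each is zero with probability at most $n^{-\kappa}D/\mu=o(1)$. As in Part 1, Hoeffding's inequality and a union bound give $\sum_K\tilde p_j\ge g^{-3}k$ for all $i$, w.h.p.

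Extend $p'$ by $\tilde p$, and add $C$ to $u'_h$ for each $h\in R$. The resulting pair satisfies the hypothesis of (5) in the full market. Applying (5) to it, and to $(p,u)$ in the submarket, gives
$$\lambda\Big(n+\sum_Ka_j\tilde p_j\Big)\le n\lambda'+C|R|,\qquad\lambda'\Big(n-\sum_Ka_jp_j\Big)\le n\lambda.$$
Add these and use (2) and $\lambda,\lambda'=c+o(1)$. We get $\sum_Kp_j\ge(g^{-3}-o(1))k$. Since $u_i\ge p_j/g$ for $j\in K$, it follows that $u_i\ge g^{-4}-o(1)$.

**Part 3: index $\infty$.** Here $G(1/g)=n^{-o(1)}$. W.h.p. all entries are at most $g$, and every row and column has at least $\sqrt n$ entries above $1/g$. By Lemma 1(b), at most $n^{o(1)}$ items have $p_j\ge g^2$, and at most $n^{o(1)}$ users have $u_i\le g^{-2}$.

Fix a 1-fair policy. By (4), users with $u_i>g^3$ receive only items with $p_j>g^2$. Their $u_i$ therefore sum to at most $\sum_{j:p_j>g^2}p_j\lambda a_j\le n^{o(1)}$, so there are at most $n^{o(1)}$ such users. Similarly, items with $p_j<g^{-3}$ are recommended only to users with $u_i<g^{-2}$. Each such item has $V_j\ge c/2$ and each user supplies at most $g$, so there are at most $n^{o(1)}$ such items.

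Every column $j$ thus has an entry above $1/g$ in a row with $u_i\le g^3$, which gives $p_j\le g^4$. Every row $i$ has such an entry in a column with $p_j\ge g^{-3}$, which gives $u_i\ge g^{-4}$. ∎

**Proof of Proposition 2.** Obtain $\rho'$ from $\rho$ by giving each user in $Z$ her favorite. Then $\rho''_{ij}=(1-\Delta)\rho'_{ij}+\delta_j$ is a policy, and it satisfies the user bounds. Moreover,
$$I_j(\rho'')=(1-\Delta)I_j(\rho')+\delta_j\ge(1-\Delta)(I^*-\delta_j)+\delta_j\ge(1-\Delta)I^*.$$
The same calculation applies under exposure. ∎

### A.2 Supporting lemma proof

**Proof of Lemma 1.** We first show that w.h.p., for all nonempty sets $T$ of users and $S$ of items,
$$\sum_jG\big(\max_{i\in T}x_{ij}\big)\le\frac{2(m+n)}{|T|},\qquad\sum_iG\big(\max_{j\in S}x_{ij}\big)\le\frac{2(m+n)}{|S|}.\tag{8}$$
For any distribution, $\Pr(G(x_{ij})>s)\le1-s$ for $s\in[0,1]$. The independent variables $Y_j=|T|\,G(\max_Tx_{ij})$ therefore satisfy $\Pr(Y_j>t)\le e^{-t}$, so $\mathbb Ee^{Y_j/2}\le2$. Hence
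$$\Pr\Big(\sum_jY_j>2(m+n)\Big)\le2^ne^{-(m+n)}.$$
A union bound over the $2^m$ sets $T$ proves the first inequality. The second is symmetric.

For each $t>1$, we have $\mathbb E\max_jx_{ij}\le t+CnG(t)=t+o(1)$. The row maxima are independent and bounded, so w.h.p. their sum is at most $(1+o(1))m$. Applying (5) with $\tilde p\equiv1$ and $\tilde u_i=\max_jx_{ij}$ shows that in every large submarket,
$$\sum_{i\in A}u'_i=n\lambda'\le(1+o(1))m.\tag{9}$$
By (2), $\sum_Ax_{ij}\ge m\mu a_j-C\sqrt n\ge m\mu/2$. Summing $p'_jx_{ij}\le u'_i$ over $A$ now gives $p'_j\le3/\mu$.

By (9), the set $T=\{i\in A:u'_i\le g\}$ has size at least $(1-1/g-o(1))m$. For $j\in B$, we have $\max_Tx_{ij}\le g/p'_j$. Thus (8) gives the first bound in (b).

Since $\sum_Bp'_j=(1+o(1))n$ and $p'_j\le3/\mu$, the set $S=\{j\in B:p'_j\ge1/g\}$ has size at least $(1-1/g-o(1))\mu n/3$. For $i\in A$, we have $\max_Sx_{ij}\le gu'_i$. Thus (8) gives the second bound in (b).

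By that bound, at most $D/(\mu G(1/g))=o(n)$ users have $u'_i\le g^{-2}$. Hence $\lambda'\ge cg^{-2}-o(1)$. This holds for every $g>1$, which together with (9) proves (a). ∎

## B Proof of Theorem 1

### B.1 Main proof

Write $f(s)=1-(1+s)^{-1/\beta}$. This function is increasing and concave, with $f(0)=0$. For small $\eta>0$, the *$\eta$-club* of an item is the sorted list of entries above $1+\eta$ in its column. An empty list has rarity zero.

**Lemma 2.** *$\Pi$ is continuous on $[0,\infty)$.*

**Lemma 3.** *Fix a small $\eta>0$ and $0<s<s_1$. W.h.p. at most $n^{1-s}$ users have an entry in an $\eta$-club of rarity greater than $s_1$.*

**Lemma 4.** *Fix a club $y$ with $y_k>1$ and $r(y)<s<1$. W.h.p. at least $n^{1-s}$ items $j$ have distinct users $i_1,\dots,i_k$ such that, for each $l$,*
$$x_{i_lj}=y_l+o(1),\qquad x_{i_lj'}\le1+o(1)\quad\text{for all }j'\ne j.$$

We call such an item, with its users, a *copy* of $y$. Since $y_k>1$, copies with different items have disjoint users for large $n$.

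**Part 1: upper bound.** Fix $\theta<s<s_1$ and a small $\eta>0$, and let $Z$ be the set of users counted in Lemma 3. By Proposition 1, there is a sequence $g=g_n\downarrow1$ such that w.h.p. all $p_j\le g$ and all $u_i\ge1/g$.

Let $\rho$ be 1-fair, and take a user $i\notin Z$ with favorite $j$. Put
$$v=x_{ij},\qquad z=\min\{v,\,1/(gp_j)\}.$$
If $\rho_{il}>0$, then (4) gives $x_{il}=u_i/p_l\ge\max\{p_jv,1/g\}/g=g^{-2}v/z$. Therefore
$$1-U_i(\rho)\le(1-\rho_{ij})(1-g^{-2}/z).\tag{10}$$
If $z\le1+\eta$, this is at most $\eta+o(1)$.

Suppose $z>1+\eta$. Every user $h$ with $\rho_{hj}>0$ has $x_{hj}=u_h/p_j\ge z$. Let $y$ list the entries in column $j$ of the users in $\{i\}\cup\{h:\rho_{hj}>0\}$. This list is part of the $\eta$-club of $j$, so $r(y)\le s_1$ because $i\notin Z$. Also $z\le y_k\le v$, and
$$c-o(1)\le V_j(\rho)\le\sum_ly_l-(1-\rho_{ij})v.$$
It follows that $1-\rho_{ij}\le\min\{1,(\sum_ly_l-c)_+/y_k\}+o(1)$, so the right side of (10) is at most $L(y)+o(1)$. In both cases,
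$$1-U_i(\rho)\le\Pi(s_1)+\eta+o(1)\qquad(i\notin Z).\tag{11}$$

If $\theta=1$, then $s>1$, so $Z$ is empty w.h.p. If $\theta<1$, apply Proposition 2 with
$$\Delta\le\frac{2C|Z|}{m\mu}\le n^{-s+o(1)}\le1-\gamma_n.$$
In either case $\pi(\gamma_n,w)\le\Pi(s_1)+\eta+o(1)$ w.h.p. By Lemma 2, letting $s_1\downarrow\theta$ and $\eta\downarrow0$ gives the upper bound.

**Part 2: lower bound.** We may assume $\theta>0$. By slightly lowering the entries of a nearly optimal club, we can choose $y_1>\dots>y_k>1$ with $r(y)<\theta$ and $L(y)$ arbitrarily close to $\Pi(\theta)$. Fix $r(y)<s<\theta$, and let $\rho$ be any $\gamma_n$-fair policy.

The right side of (3) is at most $n^{1-\theta+o(1)}$, and Lemma 4 supplies $n^{1-s}$ disjoint copies of $y$. For one of them, the terms of (3) belonging to its item $j$ and its users therefore sum to at most $\sigma=n^{s-\theta+o(1)}\to0$. Write $q=\rho_{i_kj}$ for this copy. The loss of $i_k$ is at least
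$$(1-q)(1-1/y_k)-o(1).\tag{12}$$
If $q\le\sqrt\sigma$, this is at least $L(y)-o(1)$.

Otherwise $u_{i_k}-p_jx_{i_kj}\le\sqrt\sigma$, so Proposition 1 gives $p_j\ge1/y_k-o(1)$. For $l<k$, we then have $u_{i_l}\ge y_l/y_k-o(1)$. On the other hand, $p_{j'}x_{i_lj'}\le1+o(1)$ for all $j'\ne j$. Hence
$$(1-\rho_{i_lj})\big(y_l/y_k-1-o(1)\big)\le\sigma,$$
and so $\rho_{i_lj}=1-o(1)$. The item's own term in (3) gives $V_j(\rho)\le\lambda a_j+\sigma/p_j=c+o(1)$. Consequently
$$\sum_{l<k}y_l+qy_k\le c+o(1).$$
Thus $1-q\ge(\sum_ly_l-c)_+/y_k-o(1)$, and (12) is again at least $L(y)-o(1)$. This proves statement 1.

**Part 3: counting users.** If $t>\Pi(s)$, choose $s_1>s$ and $\eta$ with $\Pi(s_1)+\eta<t$. By (11), only the users of $Z$ can have loss above $t$, and $|Z|\le n^{1-s}$.

If $t<\Pi(s)$, choose $y$ as in Part 2 with $r(y)<s$ and $L(y)>t$. Under a 1-fair policy all terms of (3) vanish. The argument of Part 2, with $\sigma=1/n$, then applies to every one of the $n^{1-s}$ copies. This proves statement 2.

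**Part 4: closed forms.** Let $\beta\ge1$ and $\theta\le1$. A club of size $k$ and rarity at most $\theta$ has $y_k\le z_k\le2$. By the power mean inequality, it also has $\sum_ly_l\le kz_k$. Now
$$L(y)=\min\Big\{1-\frac1{y_k},\ \Big(\sum_ly_l-c\Big)_+\frac{y_k-1}{y_k^2}\Big\},$$
and both $1-1/z$ and $(z-1)/z^2$ increase on $[1,2]$. The best club of size $k$ is therefore $(z_k,\dots,z_k)$, which gives the first formula.

Suppose $c$ is an integer. Terms with $k<c$ vanish, because $kz_k\le k+\theta\le c$. Terms with $k>c$ equal $f(\theta/k)$, which is largest at $k=c+1$. For $k=c$, the bound $f(s)\le s/(1+s)$ and concavity give
$$c\,f(\theta/c)^2\le\frac c{c+1}f(\theta/c)\le f\Big(\frac\theta{c+1}\Big).$$
So $\Pi(\theta)=f(\theta/(c+1))$, which is the second formula. ∎

### B.2 Supporting lemma proofs

**Proof of Lemma 2.** Clubs of size $k$ and rarity at most $\theta$ are the sorted versions of $((1+\theta s_l)^{1/\beta})_{l\le k}$, where $s_l\ge0$ and $\sum_ls_l\le1$. Their maximum loss is the maximum of a jointly continuous function over a fixed compact set, so it is continuous in $\theta$. It is also at most $f(\theta/k)$, which tends to zero locally uniformly as $k\to\infty$. The supremum over $k$ is therefore continuous. ∎

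**Proof of Lemma 3.** Choose $\tau<1$ with $\tau s_1>s$. Splitting $(1+\eta,C]$ into short intervals and using (1) gives
$$\mathbb E\big[n^{\tau(x_{ij}^\beta-1)};\,x_{ij}>1+\eta\big]\le n^{-\tau-(1-\tau)(1+\eta)^\beta+o(1)}=o(1/n).$$
The rarity $r$ of a given item's $\eta$-club thus satisfies $\mathbb En^{\tau r}\le(1+o(1/n))^m\le2$. Hence $\Pr(r>t)\le2n^{-\tau t}$ for all $t>0$, and $\mathbb E[r;\,r>s_1]=O(n^{-\tau s_1})$.

The club has at most $r/((1+\eta)^\beta-1)$ members. The expected number of users in question is therefore $O(n^{1-\tau s_1})=o(n^{1-s})$, and Markov's inequality applies. ∎

**Proof of Lemma 4.** Fix a small $\epsilon>0$, and split the users into $k$ nearly equal groups. Call a column a *candidate* if, for each $l$, group $l$ has an entry in $(y_l,y_l+\epsilon]$. Let $i_l$ be the first user with such an entry. By (1), columns are candidates independently, each with probability
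$$\prod_ln^{1-y_l^\beta+o(1)}=n^{-r(y)+o(1)}.$$
Given a candidate column, the probability that its selected rows contain another entry above $1+\epsilon$ is at most $knG(1+\epsilon)=o(1)$. By Chebyshev's and Markov's inequalities, w.h.p. $n^{1-r(y)+o(1)}\ge n^{1-s}$ candidates have no such entry. This holds for every small fixed $\epsilon$, and hence for some sequence $\epsilon_n\to0$. ∎

## C Proof of Theorem 2

If $W$ has index $\infty$, then w.h.p. all entries of $x$ are at most $1+o(1)$. By Proposition 1 and (4), a 1-fair policy uses only entries at least $1-o(1)$. Hence $\pi(1,w)\to0$.

For the converse, suppose $W$ does not have index $\infty$. We work with the unscaled utilities. Put $Q(t)=\Pr(W>t)$ and $k=\lceil200c\rceil$.

**Part 1: choosing a scale.** We claim that there are $s\in(1,2]$ and arbitrarily large $t$ with
$$Q(st)\ge Q(t)^{1+1/(2k)},\qquad\int_t^\infty Q(v)\,dv\le8tQ(t).\tag{13}$$
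By assumption $W$ is unbounded, and there are $s_0,D_0>1$ such that $H(s_0t)\le D_0H(t)$ for arbitrarily large $t$. Choose an integer $N$ with $D_0^{1/N}\le1+1/(2k)$ and $s:=s_0^{1/N}\le2$. Splitting $[t,s_0t]$ geometrically into $N$ pieces gives arbitrarily large $t_0$ that satisfy the first inequality of (13).

Since $\mathbb EW^2<\infty$, the function $v^2Q(v)$ is bounded. Choose $t_1\ge t_0$ at which it is at least half its supremum over $[t_0,\infty)$. Set $t=\max\{t_0,t_1/s\}$, so that $t\le t_1\le2t$. For $v\ge t$,
$$v^2Q(v)\le2t_1^2Q(t_1)\le8t^2Q(t),$$
which gives the second inequality of (13). The first holds if $t=t_0$. Otherwise $st=t_1$ and $Q(st)\ge Q(t)/8$, so it holds once $t$ is large.

**Part 2: a crowded item.** Let $t\to\infty$ through values satisfying (13), and take $n=\lfloor1/(10kQ(t))\rfloor$. Then $t/n\to0$, because $tQ(t)\to0$.

Split the users into $k$ nearly equal groups. Call a column a candidate if each group has an entry above $st$, and select the first such user in each group. By (13), columns are candidates independently with probability $q=\Omega(n^{-1/2})$. So w.h.p. there are more than $0.8nq$ candidates.

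Call a candidate *spoiled* if a selected row has another entry above $t$, or if the column's unselected entries sum to more than $10m\,\mathbb EW$. Given the selected users, the first event has probability at most $knQ(t)\le1/10$. Each unselected entry is either unconditioned or conditioned to be at most $st$, so Markov's inequality bounds the probability of the second event by $1/10$ as well. The expected number of spoiled candidates is thus at most $nq/5$. By Markov's inequality, an unspoiled candidate exists with probability at least $3/4-o(1)$.

By (13), $\mathbb E\max_jw_{ij}\le t+8ntQ(t)\le2t$. Markov's inequality and the law of large numbers then give, with probability at least $1/2-o(1)$,
$$I^*\le\frac{\sum_i\max_jw_{ij}}{\sum_{i,j}w_{ij}}\le\frac{5t}{n\,\mathbb EW}.$$

Both events hold with probability at least $1/4-o(1)$. In that case, let $j$ be an unspoiled candidate, and let $Y\ge kt$ be the sum of its selected entries. Every 1-fair policy has $I_j=I^*$ by [1, Lemma 2]. Some selected user $i$ therefore has
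$$\rho_{ij}\le I^*\,\frac{Y+10m\,\mathbb EW}{Y}\le\frac{5t}{n\,\mathbb EW}+\frac{50m}{kn}\le\frac12.$$
Her loss is at least $(1-1/s)/2$, a positive constant. Hence $\pi(1,w)$ does not tend to zero in probability. ∎

## D Proof of Theorem 3

### D.1 Main proof

**Lemma 5.** *Fix $\eta\in(0,1)$ and $0<\alpha\le\alpha'$. W.h.p. the following holds for all user supplies and item demands in $[\alpha,\alpha']$ with equal totals. Some nonnegative matrix supported on $\{(i,j):x_{ij}>1-\eta\}$ has these row and column sums.*

**Part 1: upper bound.** Take $\theta<s<s_1$, a small $\eta>0$, and the set $Z$ of Lemma 3. Put $P=\Pi^E(s_1)$. If user $i\notin Z$ has favorite $j$ and $x_{ij}>1+\eta$, call her a *fan* of $j$ and set
$$q_i=\Big(1-\frac P{1-1/x_{ij}}\Big)_+.$$
Suppose $k\ge1$ fans of $j$ have $q_i>0$. Their values $x_{ij}^\beta-1$ sum to at most $s_1$, and $1-1/x_{ij}=f(x_{ij}^\beta-1)$. The function $1/f$ is convex and decreasing, so Jensen's inequality gives
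$$\sum_{\text{fans of }j}q_i\le k-\frac{kP}{f(s_1/k)}\le c,$$
where the last step uses $P\ge(1-c/k)f(s_1/k)$.

Reserve probability $(1-\eta)q_i$ for each fan's favorite. Each user has remaining probability in $[\eta,1]$. For large $n$, each item needs an amount in $[\eta c/2,2c]$ to reach total probability $m/n$. By Lemma 5, we can complete the reservations to a 1-fair policy using only entries above $1-\eta$.

A fan then loses at most $(1-q_i)(1-1/x_{ij})+2\eta\le P+2\eta$. Every other user outside $Z$ loses at most $2\eta$. If $\theta=1$, then $Z$ is empty w.h.p. Otherwise Proposition 2 applies with $\Delta=|Z|/m=O(n^{-s})\le1-\gamma_n$. Since $f$ is Lipschitz, $\Pi^E$ is continuous. Letting $s_1\downarrow\theta$ and $\eta\downarrow0$ proves the upper bound.

**Part 2: lower bound.** Let $\theta>0$. Fix $k>c$ and $1<z<(1+\theta/k)^{1/\beta}$. By Lemma 4, for some $s<\theta$ there are w.h.p. at least $n^{1-s}$ copies of the size-$k$ club $(z,\dots,z)$.

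Under a $\gamma_n$-fair policy, the quantities $\sum_i\rho_{ij}-\gamma_nm/n$ are nonnegative, and their sum over $j$ is $(1-\gamma_n)m\le n^{1-\theta+o(1)}$. Some copy therefore has $\sum_i\rho_{ij}\le c+o(1)$. One of its users has $\rho_{ij}\le c/k+o(1)$, and so loses at least $(1-c/k)(1-1/z)-o(1)$. Optimizing over $z$ and $k$ proves the lower bound.

**Part 3: comparison.** Let $\theta>0$. The maximum defining $\Pi^E(\theta)$ is positive and is attained at some $k>c$. With $z=(1+\theta/k)^{1/\beta}$, the size-$k$ club $(z,\dots,z)$ shows that
$$\Pi(\theta)\ge f(\theta/k)\min\{1,\,k-c/z\}>f(\theta/k)(1-c/k)=\Pi^E(\theta).$$

There is a constant $C_\beta$ with $v-1\le C_\beta(v^\beta-1)$ on $[1,2^{1/\beta}]$. A club of rarity at most $\theta$ with positive loss has $\sum_ly_l>c$, so its size is at least $c-C_\beta$. For large $c$, it follows that
$$f\big(\theta/\lceil c+1\rceil\big)\le\Pi(\theta)\le f\big(\theta/(c-C_\beta)\big).$$
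Since $f(s)\sim s/\beta$ as $s\to0$, we obtain $\Pi(\theta)\sim\theta/(\beta c)$ as $c\to\infty$. Likewise,
$$\Pi^E(\theta)\sim\frac\theta\beta\max_{k>c}\frac{k-c}{k^2}\sim\frac\theta{4\beta c}.$$
The ratio therefore tends to 4. ∎

### D.2 Supporting lemma proof

**Proof of Lemma 5.** The pairs with $x_{ij}>1-\eta$ form a random bipartite graph with edge probability $q\ge n^{-1+\delta}$ for some $\delta>0$. Write $N(\cdot)$ for neighborhoods, and fix a large integer $R\ge\alpha'/\alpha$. W.h.p., every set $T$ of users and every set $S$ of items satisfy
$$|N(T)|\ge\min\{R|T|,\,(1-1/R)n\},\qquad|N(S)|\ge\min\{R|S|,\,(1-1/R)m\}.$$
Indeed, a union bound over $T$ and its possible neighborhoods shows that the first statement fails with probability at most $\sum_{t\ge1}(mn^Re^{-qn/R})^t=o(1)$. The second is symmetric.

Suppose the required matrix does not exist. By the max-flow min-cut theorem, some set $T$ has total supply greater than the total demand of $N(T)$. Let $S$ be the complement of $N(T)$. The totals are equal and $N(S)$ is disjoint from $T$, so the demand of $S$ exceeds the supply of $N(S)$.

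These two inequalities imply $|N(T)|<R|T|$ and $|N(S)|<R|S|$. The neighborhood bounds then give $|S|\le n/R$ and $|N(S)|\ge(1-1/R)m$. Hence $\alpha'n/R>\alpha(1-1/R)m$, which is false when $R$ and $n$ are large. ∎
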